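\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{On the limits of payoff equalization by memory-$m$ strategies in role-alternating games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fair zero-determinant strategies equalize the payoffs of two players whatever the opponent does.
Nakamura and Ueda showed that they can fail to exist in the periodic prisoner's dilemma game, where the players exchange roles in every round, and asked what longer memory can achieve.
We study the smallest long-run payoff gap that a memory-$m$ strategy can guarantee in a finite role-alternating game.
The payoff difference defines two zero-sum games, one in which both players try to win and one in which both try to lose.
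We assume that each has a unique equilibrium, as is generically the case.
If the two equilibria differ, we prove that for large $m$ the smallest gap equals, up to constant factors, the Bayes error of distinguishing them from $m$ independent action profiles.
When their supports overlap, the gap is therefore positive for every $m$, and its exponential decay rate is the Chernoff information between the equilibria.
One additional action in the periodic prisoner's dilemma game suffices to produce this case.
We also consider the original two-action game with a strategy that must work for a whole range of payoffs.
There the smallest gap decays as $1/m$, up to a logarithmic factor.
\end{abstract}

\begin{keyword}
Stochastic games; Zero-determinant strategies; Payoff control; Bounded recall; Chernoff information
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}
A zero-determinant (ZD) strategy lets one player of a repeated game impose a linear relation on the long-run payoffs \cite{PreDys2012}.
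It is called fair when the relation is equality.
The basic example is Tit-for-Tat (TFT) in the repeated prisoner's dilemma game, which remembers one round and needs no knowledge of the payoffs.
For repeated games, it is known exactly when ZD strategies exist \cite{Ued2022}.

The situation changes when the players alternate between two roles \cite{MMHet2025}.
For the periodic prisoner's dilemma game, Nakamura and Ueda \cite{NakUed2026} determined when a fair memory-one ZD strategy exists and when TFT is such a strategy.
Both properties can fail, and they left the case of memory $m\geq2$ open.

Other work on payoff control allows an internal state or unlimited memory.
Ueda \cite{Ued2026} proved that a pure strategy can keep the cumulated payoff difference bounded in the periodic prisoner's dilemma game exactly when two associated zero-sum games have pure saddle points.
He also constructed finite-state strategies with the same ability.
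Dimou and McAvoy \cite{DimMcA2025} showed that every enforceable relation in a discounted repeated game can be enforced by a player who keeps track of her previous mixed action.
With unlimited memory, Blackwell's approachability theorem \cite{Bla1956} gives a fair strategy in every finite role-alternating game.
In symmetric games, the copycat strategy \cite{FKT2010} achieves this without knowing the payoffs.
These results do not say how close to fairness a player can come when she sees only the last $m$ rounds.

This paper answers that question.
For generic known payoffs, we determine the optimal payoff gap up to constant factors (Theorem \ref{thm:main}).
For the periodic prisoner's dilemma game with unknown payoffs, we determine it up to a logarithmic factor (Theorem \ref{thm:unknown}).
Our lower bounds apply to all memory-$m$ strategies, so they do not depend on how memory-$m$ ZD strategies \cite{Ued2021} are defined.

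Several ingredients of the proofs are borrowed.
Switching between a gaining mode and a losing mode appears in Refs.\ \cite{DimMcA2025,Ued2026}.
Storing information in one's own actions is a familiar device in games with bounded recall \cite{Leh1988,Per2012}.
Insuring against an unlikely event by betting is a basic idea of game-theoretic probability \cite{ShaVov2001}.
The lower bounds use the two-point method of statistics \cite{Tsy2009}.

Section \ref{sec:model} defines the games and the measure of unfairness.
Section \ref{sec:preliminaries} collects four lemmas.
The theorems are proved in Section \ref{sec:results} and discussed in Section \ref{sec:conclusion}.

\section{Model}
\label{sec:model}
A \emph{role-alternating game} has two players, two roles with finite action sets $A_1$ and $A_2$, and two states $\sigma_1$ and $\sigma_2$ that alternate.
In state $\sigma_i$, player 1 (she) has role $i$, and player 2 (he) has the other role.
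We take round 1 to be in state $\sigma_1$.
Drawing the initial state at random, as in Ref.\ \cite{NakUed2026}, affects at most the constants below.

The \emph{outcome} $o_t\in A_1\times A_2$ of round $t$ lists the two actions by role.
Let $M(o)$ be the payoff of role 1 minus that of role 2.
If player 1 takes action $a$ and player 2 takes action $b$ in round $t$, her payoff minus his is
\begin{align}
 B_t=\begin{cases} M(a,b) & \text{in state }\sigma_1,\\ -M(b,a) & \text{in state }\sigma_2.\end{cases}
\end{align}
Functions of two actions are extended bilinearly to mixed actions and signed vectors.

The periodic prisoner's dilemma game is the case $A_1=A_2=\{C,D\}$ with
\begin{align}
 M=M_\delta:=\begin{pmatrix} 2\delta_R & \bar S-\bar T+\delta_S+\delta_T\\ \bar T-\bar S+\delta_S+\delta_T & 2\delta_P\end{pmatrix}.
 \label{eq:PPD}
\end{align}
Here $(\bar R,\bar S,\bar T,\bar P)$ are prisoner's dilemma payoffs, and $\delta=(\delta_R,\delta_S,\delta_T,\delta_P)$ is added to them in role 1 and subtracted in role 2 \cite{NakUed2026}.

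A strategy of player 1 has \emph{memory $m$} if, after the first $m$ rounds, her mixed action is a function of the present state and the last $m$ outcomes.
Player 2 may use any strategy.

\begin{definition}
The \emph{unfairness} of a strategy $\pi$ of player 1 is
\begin{align}
 U(\pi,M):=\sup_{\tau}\ \limsup_{T\to\infty}\left|\frac1T\sum_{t=1}^T\E_{\pi,\tau}[B_t]\right|,
\end{align}
where $\tau$ ranges over the strategies of player 2.
The strategy is \emph{fair} if $U(\pi,M)=0$.
We write $\varepsilon_m(M)$ for the infimum of $U(\pi,M)$ over all memory-$m$ strategies.
\end{definition}

Every fair ZD strategy is fair in this sense.

\section{Preliminaries}
\label{sec:preliminaries}
For a sign $\theta\in\{+,-\}$, consider the zero-sum game $\theta M$ in which role 1 maximizes.
We call $M$ \emph{regular} if, for both signs, the optimal mixed actions $p_1^\theta$ and $p_2^\theta$ of the two roles are unique.
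Regular matrices form an open dense set \cite{BKS1950}, and $M$ is assumed regular in this section.
Put
\begin{align}
 \mu^\theta:=p_1^\theta\otimes p_2^\theta,\qquad \Omega^\theta:=\operatorname{supp}\mu^\theta,\qquad J:=\Omega^+\cap\Omega^-.
\end{align}
Let $\mu_*$ be the smallest positive probability that $\mu^+$ or $\mu^-$ gives to an outcome.
We write $\mu^\theta_m$ for the law of $m$ independent samples from $\mu^\theta$, and define
\begin{align}
 \beta_m:=\sum_{w\in J^m}\min\left\{\mu_m^+(w),\mu_m^-(w)\right\}.
\end{align}
This is the sum of the two error probabilities of the maximum likelihood test between $\mu_m^+$ and $\mu_m^-$, or twice the Bayes error for equal priors.

Let $v^\theta$ be the value of $\theta M$, and set
\begin{align}
 u_1^\theta(a,b):=\theta M(a,b)-v^\theta,\qquad u_2^\theta(a,b):=-\theta M(b,a)+v^\theta.
\end{align}
The game $u_i^\theta$ has value zero, with optimal mixed actions $p_i^\theta$ for player 1 and $p_{3-i}^\theta$ for player 2.
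Over two consecutive rounds, these normalized payoffs have the same sum as $\theta B_t$.
In Lemmas \ref{lem:regular} and \ref{lem:hedge}, $u$ is any of these four games, $p$ and $q$ are the optimal mixed actions of players 1 and 2, and $I$ and $I'$ are their supports.
Total variation distance is denoted by $d$.

\begin{lemma}
\label{lem:regular}
\begin{enumerate}
\item[(i)] We have $u(p,b)=0$ for $b\in I'$ and $u(p,b)>0$ otherwise. Likewise, $u(a,q)=0$ for $a\in I$ and $u(a,q)<0$ otherwise.
\item[(ii)] The map $\xi\mapsto(u(\xi,b))_{b\in I'}$ is a bijection from the vectors on $I$ with sum zero to the vectors on $I'$ with $q$-mean zero.
\item[(iii)] There is $c_0>0$ such that $\min_b u(x,b)\leq-c_0\,d(x,p)$ for every mixed action $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
The equalities in (i) follow from optimality.
The strict inequalities follow from uniqueness and strict complementarity \cite{BKS1950}: an action used in no optimal strategy does strictly worse than the value against some optimal strategy of the other player.

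By (i), the map in (ii) takes values in the stated space.
If $\xi$ is in its kernel, then $p+t\xi$ is optimal for small $t$, so $\xi=0$.
Hence $|I|\leq|I'|$.
Exchanging the players gives $|I|=|I'|$, which proves (ii).

For (iii), divide the simplex into finitely many polytopes on which $\min_b u(x,b)$ is linear.
This function is negative except at $p$, so the inequality holds at all vertices for some $c_0>0$.
It extends to each polytope by convexity of $d(\cdot,p)$.
\end{proof}

\begin{lemma}
\label{lem:nested}
If $\mu^+\neq\mu^-$, neither of $\Omega^+$ and $\Omega^-$ contains the other.
In particular, $\rho:=\max_\theta\mu^\theta(J)<1$.
\end{lemma}
\begin{proof}
By symmetry it suffices to exclude $\Omega^+\subseteq\Omega^-$.
Under this inclusion, Lemma \ref{lem:regular}(i) gives
\begin{align}
 -v^-=M(p_1^+,p_2^-)\geq v^+\geq M(p_1^-,p_2^+)=-v^-.
\end{align}
Thus equality holds throughout.
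Since $M(p_1^+,b)\geq v^+$ for all $b$, we obtain $M(p_1^+,b)=-v^-=M(p_1^-,b)$ on the support of $p_2^-$.
Lemma \ref{lem:regular}(ii), applied to $u_1^-$ and $\xi=p_1^+-p_1^-$, gives $p_1^+=p_1^-$.
In the same way $p_2^+=p_2^-$, a contradiction.
\end{proof}

The next lemma bounds the cost of covering a liability $f$ that depends only weakly on the opponent's action.

\begin{lemma}
\label{lem:hedge}
There are $\lambda,\eta>0$, depending only on $M$, with the following property.
If $|f(a,b)-f(a,b')|\leq\eta$ for all $a,b,b'$, then some mixed action $x$ supported in $I$ satisfies
\begin{align}
 u(x,b)-f(x,b)\geq-\frac1\lambda\log\E\left[e^{\lambda f}\right]\quad\text{for all }b,
\end{align}
where the expectation is under $p\otimes q$.
\end{lemma}
\begin{proof}
Let $\omega$ be the maximum minus the minimum of $f$ on $I\times I'$.
Put $f_1(a,b):=f(a,b)-f(a,q)$.
Then $|f_1|\leq\eta$ everywhere, and $|f_1|\leq\omega$ on $I\times I'$.
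Consider the equations
\begin{align}
 (u-f_1)(\xi,b)=f_1(p,b)\quad(b\in I')
\end{align}
for a vector $\xi$ on $I$ with sum zero.
Both sides have $q$-mean zero.
For small $\eta$, the left side is a small perturbation of the bijection in Lemma \ref{lem:regular}(ii).
Hence there is a solution with $\|\xi\|_1\leq K\min\{\eta,\omega\}$, where $K$ depends only on $M$.

For small $\eta$, the vector $x:=p+\xi$ is a mixed action.
We have $(u-f_1)(x,b)=0$ on $I'$, and $(u-f_1)(x,b)>0$ outside $I'$ by Lemma \ref{lem:regular}(i).
Therefore, for all $b$,
\begin{align}
 u(x,b)-f(x,b)\geq-f(x,q)\geq-\E[f]-K\omega\min\{\eta,\omega\}.
 \label{eq:hedge1}
\end{align}

The variable $X:=f-\E[f]$ is at least $\mu_*\omega$ with probability at least $\mu_*$.
From $e^y\geq1+y+\max\{y,0\}^2/2$ we get $\log\E[e^{\lambda X}]\geq\mu_*^3\lambda^2\omega^2/4$ whenever $\lambda\omega\leq1$.
Since $\lambda^{-1}\log\E[e^{\lambda X}]$ is nondecreasing in $\lambda$, every $\lambda>0$ satisfies
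\begin{align}
 \frac1\lambda\log\E\left[e^{\lambda f}\right]\geq\E[f]+\frac{\mu_*^3}{4}\,\omega\min\{1,\lambda\omega\}.
 \label{eq:hedge2}
\end{align}
Take $\lambda\geq4K/\mu_*^3$ and $\eta\leq\mu_*^3/(4K)$, and compare Eqs.\ (\ref{eq:hedge1}) and (\ref{eq:hedge2}).
\end{proof}

The last lemma compares an adaptive process with independent sampling.
Its geometric weights keep the constants in Theorem \ref{thm:main} independent of $m$.

\begin{lemma}
\label{lem:measure}
Suppose that $\mu^+\neq\mu^-$ and $J\neq\emptyset$.
Let $o_1,\dots,o_m$ be random outcomes adapted to a filtration.
Suppose that the law of $o_j$ given the past is within distance $e_j$ of $\mu^\theta$, where $e_j$ is determined by the past.
Then every $W\subseteq J^m$ satisfies
\begin{align}
 \mu_m^\theta(W)\leq2\,\Prob\left[(o_1,\dots,o_m)\in W\right]+K_0\sum_{j=1}^m\rho^{(m-j)/2}\,\E[e_j^2],
\end{align}
where $K_0:=2\mu_*^{-2}(1-\sqrt\rho)^{-1}$.
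\end{lemma}
\begin{proof}
Let $F_j$ be the probability that $(o_1,\dots,o_j)$, continued by $m-j$ independent samples from $\mu^\theta$, lies in $W$.
Put $\alpha_j:=\E[F_j]$.
Then $\alpha_0=\mu_m^\theta(W)$ and $\alpha_m=\Prob[(o_1,\dots,o_m)\in W]$.

Because $W\subseteq J^m$, we have $F_{j-1}\leq\rho^{m-j}$, and $0\leq F_j\leq F_{j-1}/\mu_*$ for every value of $o_j$.
The conditional mean of $F_j$ is therefore at least $F_{j-1}-e_jF_{j-1}/\mu_*$.
The Cauchy--Schwarz inequality gives
\begin{align}
 \alpha_{j-1}-\alpha_j\leq\kappa_j\sqrt{\alpha_{j-1}},\qquad \kappa_j:=\mu_*^{-1}\rho^{(m-j)/2}\sqrt{\E[e_j^2]}.
\end{align}
It follows that $\sqrt{\alpha_{j-1}}\leq\sqrt{\alpha_j}+\kappa_j$, and hence $\alpha_0\leq2\alpha_m+2(\sum_j\kappa_j)^2$.
A second use of the Cauchy--Schwarz inequality, with weights $\rho^{(m-j)/2}$, completes the proof.
\end{proof}

\section{Results}
\label{sec:results}

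\subsection{The optimal unfairness for known payoffs}
If $\mu^+=\mu^-$, playing $p_i^+=p_i^-$ in state $\sigma_i$ makes the expected payoff difference over any two consecutive rounds both nonnegative and nonpositive.
This strategy is fair and needs no memory.
Our main theorem covers all other regular games.

\begin{theorem}
\label{thm:main}
Let $M$ be regular with $\mu^+\neq\mu^-$.
There are $c_1,c_2>0$ and $m_0$, depending only on $M$, such that
\begin{align}
 c_1\beta_m\leq\varepsilon_m(M)\leq c_2\beta_m\quad(m\geq m_0).
\end{align}
The lower bound holds for every $m\geq1$, and also for strategies that depend on the round number in addition to the last $m$ outcomes.
\end{theorem}

We first outline the argument.
Player 2 can push the play close to independent sampling from either $\mu^+$ or $\mu^-$.
A nearly fair strategy must respond differently in the two cases, so it is a statistical test based on $m$ outcomes.
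This gives the lower bound.
For the upper bound, player 1 switches between two modes and uses such a test to recover her mode from the history.
She corrects errors of the test by a costly signal, and she finances the signal by small bets.

\begin{proof}[Proof of the lower bound]
We may assume $J\neq\emptyset$.
Let $\pi$ have unfairness $\varepsilon$, and let $x_t$ be its mixed action in round $t$.
Fix $\theta$.
In state $\sigma_i$, player 2 computes $d_t:=d(x_t,p_i^\theta)$.
With probability $1-d_t$ he plays $p_{3-i}^\theta$, and with probability $d_t$ he plays an action minimizing $u_i^\theta(x_t,\cdot)$.
Write $\E^\theta$ for expectation under this strategy.

By Lemma \ref{lem:regular}(i) and (iii), the conditional mean of the normalized payoff is at most $-c_0d_t^2$.
Hence
\begin{align}
 \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E^\theta[d_t^2]\leq\frac{\varepsilon}{c_0}.
 \label{eq:close}
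\end{align}
Moreover, the conditional law of $o_t$ is within distance $2d_t$ of $\mu^\theta$.

Choose $i$ with $p_i^+\neq p_i^-$, and put $d_*:=d(p_i^+,p_i^-)/2$.
For a round $t>m$ in state $\sigma_i$, regard $x_t$ as a function of the last $m$ outcomes and define
\begin{align}
 W_t^\theta:=\left\{w\in J^m: d\left(x_t(w),p_i^\theta\right)\geq d_*\right\}.
\end{align}
The two sets cover $J^m$, so $\beta_m\leq\mu_m^+(W_t^+)+\mu_m^-(W_t^-)$.
Lemma \ref{lem:measure} and Markov's inequality give
\begin{align}
 \mu_m^\theta(W_t^\theta)\leq\frac{2}{d_*^2}\E^\theta[d_t^2]+4K_0\sum_{j=1}^m\rho^{(j-1)/2}\,\E^\theta[d_{t-j}^2].
\end{align}
Add the inequalities for the two signs and average over the rounds in state $\sigma_i$, which make up half of all rounds.
By Eq.\ (\ref{eq:close}),
\begin{align}
 \beta_m\leq\frac{4}{c_0}\left(\frac2{d_*^2}+\frac{4K_0}{1-\sqrt\rho}\right)\varepsilon,
\end{align}
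which is the required bound.
\end{proof}

\begin{proof}[Proof of the upper bound]
Put $L:=2\max|M|$, and take $\lambda,\eta$ from Lemma \ref{lem:hedge}.
Fix an integer $r\geq1$ with $\lambda^{-1}e^{\lambda L}\rho^r\leq\eta$.
Let $k$ be the largest integer with $2(k+r)+5\leq m$, and set
\begin{align}
 N:=k+r,\qquad \zeta:=\lambda^{-1}e^{\lambda L}\beta_{2k}.
\end{align}
Since $\beta_{2k}\leq\rho^{2k}$, we have $k\geq1$ and $\zeta\leq L$ for large $m$.
We construct a memory-$m$ strategy with unfairness at most $\zeta$.
This suffices: if $J=\emptyset$ then $\zeta=0$, and otherwise $\beta_{n+1}\geq\beta_1\beta_n$ gives $\beta_{2k}\leq\beta_1^{-(2r+6)}\beta_m$.

\medskip\noindent\emph{Step 1: modes and alarms.}
A \emph{period} consists of an odd round and the next round.
The two actions of player 1 in a period form her \emph{word}, an element of $A_1\times A_2$.
A period is \emph{silent} if this word is in $J$.
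Her words will always lie in $\Omega^+\cup\Omega^-$.
Her \emph{mode} is $\theta$ if the word of the last non-silent period is in $\Omega^\theta\setminus J$.
By Lemma \ref{lem:nested}, we can fix a \emph{signal} $w^\theta\in\Omega^\theta\setminus J$ for each sign.

Let $\chi:(A_1\times A_2)^{2k}\to\{+,-\}$ be a maximum likelihood test, with ties broken in any fixed way.
Then $\mu_{2k}^\theta(\chi=-\theta)\leq\beta_{2k}$.
A \emph{block} consists of $N$ consecutive periods.
It is a \emph{$\theta$-alarm} if all its periods are silent and $\chi$, applied to its first $2k$ outcomes, equals $-\theta$.

\medskip\noindent\emph{Step 2: the price of an alarm.}
Given a history $h$ of $t$ rounds, continue it by independent outcomes with law $\mu^\theta$.
Let $G^\theta(h)$ be the probability that some block containing round $t$ is a $\theta$-alarm.
It depends only on the state and the last $2N$ outcomes, and it has three properties.
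\begin{enumerate}
\item[(a)] At the end of a period, $G^\theta=1$ if the last $N$ periods form a $\theta$-alarm, and $G^\theta=0$ if the last period is not silent.
\item[(b)] We have $\sum_o\mu^\theta(o)G^\theta(h,o)\leq G^\theta(h)+\beta_{2k}$.
Indeed, at most one block contains round $t+1$ but not round $t$, and that block starts in round $t+1$.
\item[(c)] Changing player 2's action in round $t$ changes $G^\theta(h)$ by at most $\rho^r$.
Indeed, this action matters only for blocks that have round $t$ in their first $k$ periods.
Such a block is an alarm only if the $r$ periods after the current one are silent.
In the continuation the words of these periods are independent with law $\mu^\theta$, so this event has probability at most $\rho^r$.
\end{enumerate}
Define
\begin{align}
 f^\theta(h):=\frac1\lambda\log\left[1+\left(e^{\lambda L}-1\right)G^\theta(h)\right]\in[0,L].
\end{align}
By (c) and the choice of $r$, Lemma \ref{lem:hedge} applies to $f^\theta(h,a,b)$, the value after one more round with actions $a$ and $b$.
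Together with (b), it gives a mixed action $x^\theta_h$, supported in $\operatorname{supp}p_i^\theta$, such that
\begin{align}
 g^\theta(h,b):=\sum_a x_h^\theta(a)\left[u_i^\theta(a,b)-f^\theta(h,a,b)\right]+f^\theta(h)+\zeta\geq0
 \label{eq:surplus}
\end{align}
for all $b$.
Here $\sigma_i$ is the state following $h$.
Also $g^\theta(h,b)\leq3L$.
We select $x_h^\theta$ as a function of the state and the last $2N$ outcomes.

\medskip\noindent\emph{Step 3: the strategy.}
In a period that starts in mode $\theta$, player 1 follows one of three plans.
Each plan produces a \emph{surplus} $g'\in[0,6L]$.
Let $Y\in[-L,L]$ be the sum of $B_t$ over the period.
\begin{itemize}
\item \emph{Switch.} She plays $w^{-\theta}$, and $g':=L-\theta Y$.
\item \emph{Refresh.} She plays $w^\theta$, and $g':=L+\theta Y$.
\item \emph{Hedge.} In each of the two rounds she plays $x_h^\theta$ for the current history $h$, and $g'$ is the sum of the two values $g^\theta(h,b)$.
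\end{itemize}
Only a switch changes the mode.
In the first period she plays $w^+$, with surplus $L+Y$.
At the start of any later period, let $f$ be the current value of $f^\theta$, and let $g$ be the surplus of the previous period.
She switches with probability
\begin{align}
 \gamma:=\frac{g}{7L-f}\in[0,1].
\end{align}
Otherwise she refreshes if the last $N$ periods form a $\theta$-alarm, and hedges if they do not.

\medskip\noindent\emph{Step 4: memory.}
The mode is determined by the last $N+1$ periods.
This is clear if one of them is not silent.
If all are silent, the last was played by hedging in the current mode $\theta$.
The first $N$ of them were therefore not a $\theta$-alarm, and $\theta$ is the value of $\chi$ on their first $2k$ outcomes.

The last $N+2$ periods thus determine the modes before and after the last period, the plan used in it, and its surplus.
They therefore determine the lottery over plans for the coming period.
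The result of the lottery need not be stored.
Player 1 draws her first action from its marginal law, and her second action from its conditional law given the first round.
This gives the same law of play against every opponent.
The rule is independent of time and uses at most $2(N+2)+1\leq m$ rounds.

\medskip\noindent\emph{Step 5: unfairness.}
At the start of a period put $\Phi:=\theta(4L-f-g)$, and let $\Phi'$ be the same quantity one period later.
Condition on the history and on the plan.
Property (a) and Eq.\ (\ref{eq:surplus}) give, for every behavior of player 2,
\begin{align}
 \theta\,\E[Y+\Phi']=\begin{cases}-3L & \text{for a switch},\\ 4L-f & \text{for a refresh (where } f=L),\\ 4L-f-2\zeta & \text{for a hedge}.\end{cases}
\end{align}
The choice of $\gamma$ ensures that $(1-\gamma)(4L-f)-3L\gamma=4L-f-g=\theta\Phi$.
Hence $|\E[Y+\Phi'-\Phi]|\leq2\zeta$ in every period after the first.
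Since $\Phi$ is bounded, summing over periods shows that the unfairness is at most $\zeta$.
\end{proof}

The theorem can be understood informally as follows.
The last $m$ actions of player 1 contain only about $m/2$ samples from $\mu^\theta$, yet the unfairness is the testing error for $m$ samples.
The other half of the evidence comes from the opponent.
He is free to make this evidence misleading, but in doing so he loses the bets of Step 2 and pays for the refresh.

\subsection{The rate of decay and an example}
Define
\begin{align}
 \varphi(s):=\sum_{o\in J}\mu^+(o)^s\mu^-(o)^{1-s},\qquad\varphi_*:=\min_{0\leq s\leq1}\varphi(s).
\end{align}
The number $-\log\varphi_*$ is the Chernoff information between $\mu^+$ and $\mu^-$ \cite{Che1952}.

\begin{corollary}
\label{cor:rate}
Let $M$ be regular, with $\mu^+\neq\mu^-$ and $J\neq\emptyset$.
Then $\varepsilon_m(M)>0$ for every $m$.
As $m\to\infty$, we have $\varepsilon_m(M)=\Theta(\varphi_*^m)$ if the minimum of $\varphi$ is attained at $0$ or $1$, and $\varepsilon_m(M)=\Theta(m^{-1/2}\varphi_*^m)$ otherwise.
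\end{corollary}
\begin{proof}
By Theorem \ref{thm:main}, only the classical estimate of $\beta_m>0$ is needed.
Let $s$ be a minimizer.
Let $\Lambda$ be the sum of $\log(\mu^+/\mu^-)$ over $m$ independent samples from the law $(\mu^+)^s(\mu^-)^{1-s}/\varphi_*$ on $J$.
Then
\begin{align}
 \beta_m=\varphi_*^m\,\E\left[\min\left\{e^{(1-s)\Lambda},e^{-s\Lambda}\right\}\right],
\end{align}
and each summand of $\Lambda$ has mean $\varphi'(s)/\varphi_*$.

If $s=0$, this mean is nonnegative.
The expectation then lies between $\Prob[\Lambda\geq0]$ and $1$, so it is $\Theta(1)$.
The case $s=1$ is symmetric.
If neither endpoint is a minimizer, the summands have mean zero and positive variance.
By the Berry--Esseen theorem, every unit interval has probability $O(m^{-1/2})$, and a sufficiently long fixed interval around zero has probability $\Theta(m^{-1/2})$.
The expectation is therefore $\Theta(m^{-1/2})$.
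\end{proof}

This case requires a third action.
In a regular $2\times2$ game, each $\Omega^\theta$ has one or four elements by Lemma \ref{lem:regular}(ii).
Lemma \ref{lem:nested} then gives $\mu^+=\mu^-$ or $J=\emptyset$, so $\varepsilon_m(M)=0$ for large $m$.

One additional action in one role is enough.
Take the periodic prisoner's dilemma game with $(\bar R,\bar S,\bar T,\bar P)=(3,0,5,1)$, $\delta_R=\delta_P=5$ and $\delta_S+\delta_T=-15$.
Give role 2 a third action, which is to defect and also pay a fee of $10$ that nobody receives.
Then
\begin{align}
 M=10\begin{pmatrix}1&-2&-1\\-1&1&2\end{pmatrix}.
\end{align}
If role 1 cooperates with probability $y$, the columns of $M/10$ give $2y-1$, $1-3y$ and $2-3y$.
The optimal mixed actions are therefore unique:
\begin{align}
 p_1^+=\left(\tfrac25,\tfrac35\right),\quad p_2^+=\left(\tfrac35,\tfrac25,0\right),\quad p_1^-=\left(\tfrac35,\tfrac25\right),\quad p_2^-=\left(\tfrac35,0,\tfrac25\right).
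\end{align}
On $J=\{(C,C),(D,C)\}$, the laws $\mu^+$ and $\mu^-$ equal $(6,9)/25$ and $(9,6)/25$.
The unique minimizer is $s=1/2$, and Corollary \ref{cor:rate} gives
\begin{align}
 \varepsilon_m(M)=\Theta\left(\frac1{\sqrt m}\left(\frac{6\sqrt6}{25}\right)^m\right).
\end{align}

\subsection{The periodic prisoner's dilemma game with unknown payoffs}
In the repeated prisoner's dilemma game, the single strategy TFT is fair for all payoffs.
In the periodic game it is fair only when $\delta_R+\delta_P=\delta_S+\delta_T$ \cite{NakUed2026}.
We now ask how well any memory-$m$ strategy can take its place.
Fix $(\bar R,\bar S,\bar T,\bar P)$ and define
\begin{align}
 \bar\varepsilon_m:=\inf_\pi\ \sup_{\delta\in[-1,1]^4}U(\pi,M_\delta),
\end{align}
where $\pi$ ranges over memory-$m$ strategies.
Such a strategy observes actions but not payoffs.

\begin{theorem}
\label{thm:unknown}
There is $c_3>0$, depending only on $\bar T-\bar S$, such that
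\begin{align}
 \frac1{250\,m}\leq\bar\varepsilon_m\leq c_3\frac{\log m}{m}\quad(m\geq2).
\end{align}
\end{theorem}

\begin{proof}[Proof of the lower bound]
Put $\varepsilon:=1/(250m)$, and suppose that $U(\pi,M_\delta)\leq\varepsilon$ for all $\delta\in[-1,1]^4$.
Identify $C$ with $1$ and $D$ with $-1$.
Let $z=\pm\sqrt{12\varepsilon}$, so that $|z|\leq1/3$, and choose
\begin{align}
 \delta_R=\frac{(1-z)^2}2,\qquad\delta_P=\frac{(1+z)^2}2,\qquad\delta_S=\delta_T=-\frac{1-z^2}2.
\end{align}
By Eq.\ (\ref{eq:PPD}), the matrix $M':=(M_\delta-M_{-\delta})/2$ has entries $(a-z)(b-z)$.
Since $U(\pi,\cdot)$ is a seminorm, $U(\pi,M')\leq\varepsilon$.

Let $y_t$ be the conditional mean of player 1's action.
Player 2 plays with mean $y_t':=z+(-1)^{t-1}(y_t-z)/2\in[-1,1]$.
In the game $M'$ this gives $\E[B_t]=e_t/2$, where $e_t:=\E[(y_t-z)^2]$.
In the rest of this proof, ``average'' means the upper limit of time averages.
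The average of $e_t$ is at most $2\varepsilon$.
By Markov's inequality, the average probability of $zy_t\leq0$ is at most $2\varepsilon/z^2=1/6$.

A random sign with mean $y$ has relative entropy at most $y^2$ with respect to the uniform law.
Since conditioning reduces entropy, the $m$ outcomes before round $t$ have relative entropy at most
\begin{align}
 \sum_{j=1}^m\E\left[y_{t-j}^2+(y'_{t-j})^2\right]\leq\sum_{j=1}^m\left(4z^2+\tfrac52e_{t-j}\right)
\end{align}
with respect to $m$ independent uniform outcomes.
The average of this bound is at most $53m\varepsilon$.
By the inequalities of Pinsker and Jensen, the average total variation distance from the uniform law is at most $\sqrt{53/500}<1/3$.

Now $y_t$ is a function of these $m$ outcomes.
When they are drawn uniformly, the average probability of $zy_t\leq0$ is therefore less than $1/6+1/3=1/2$.
This holds for both signs of $z$.
But one of the two events always occurs, a contradiction.
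\end{proof}

\begin{proof}[Proof of the upper bound]
We use Blackwell's strategy \cite{Bla1956}, in the manner of the copycat \cite{FKT2010}, and record its state in the history from time to time.
We may assume that $m$ is large.
Let $X_t\in\mathbb Z^4$ be $(-1)^{t-1}$ times the indicator vector of $o_t$.
Then $B_t=\langle M_\delta,X_t\rangle$, so it suffices to bound the time average of $\E[X_t]$.
Put $n:=\lfloor m/8\rfloor$, $j:=\lceil4\log_2(2n+1)\rceil$ and $\ell:=2j+4$.

A \emph{header} consists of $\ell$ consecutive periods in which player 1's actions in role 1 spell $CC(DC)^jDD$.
No proper prefix of this string is also a suffix.
Her $\ell$ actions in role 2 during a header encode a vector $Z$, through a fixed map of $\{C,D\}^\ell$ onto $\{-n,\dots,n\}^4$.

She starts by writing a header for $Z=0$.
After each header, she reads $Z$ from it and plays $n$ \emph{batches} of two periods.
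Throughout a batch she draws her actions independently from fixed optimal mixed actions of the zero-sum game $-Z$.
After the batch she adds its vectors $X_t$ to $Z$.
After $n$ batches she clips each coordinate of $Z$ to $[-n,n]$ and writes a header for the result.

A header may also appear by \emph{accident} during the batches.
She then ends the current batch and treats this header like any other.
By the prefix property, an accident cannot overlap the preceding header or interrupt the writing of the next one.
Her action depends only on the rounds since the start of the latest completed header.
There are at most $4\ell+4n\leq m$ such rounds, so the strategy has memory $m$.

An accident at a given position requires $j$ given batches each to contain two different actions in role 1.
For each batch this has conditional probability at most $1/2$.
After any header, the probability of an accident before the next scheduled header is thus at most $2n2^{-j}\leq n^{-2}$.
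The expected number of accidents in $T$ rounds is at most $T/n^2$.

In each period of a batch, the values of the game $-Z$ in the two roles cancel, so the sum of $\langle Z,X_t\rangle$ has nonpositive conditional mean.
A batch therefore increases $\|Z\|_2^2$ by at most $16$ in expectation.
An accident increases it by at most $4n^2$.
Clipping by a total amount $\Delta$ in the $\ell^1$ norm decreases it by at least $2n\Delta$.
Hence the expected total amount clipped in $T$ rounds is $O(T/n)$.

Finally, $\|Z\|_1=O(n)$ at all times.
The sum $\sum_{t\leq T}X_t$ differs from $Z$ only by the amounts clipped, a jump of size $O(n)$ at each accident, the rounds spent writing headers, and one unfinished batch.
Every written header after the first follows $n$ complete batches.
Therefore
\begin{align}
 \limsup_{T\to\infty}\left\|\frac1T\sum_{t=1}^T\E[X_t]\right\|_1=O\left(\frac1n+\frac{\ell}{n}\right)=O\left(\frac{\log m}m\right).
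\end{align}
The entries of $M_\delta$ are at most $\bar T-\bar S+2$ in absolute value, which gives the bound.
\end{proof}

The two theorems differ because of the statistical problem that player 1 faces.
With known payoffs she must distinguish two fixed equilibria, and the error of a test is exponentially small.
With unknown payoffs she must locate an equilibrium in a continuum, and the mean squared error of an estimate is of order $1/m$.

\section{Concluding remarks}
\label{sec:conclusion}
We have measured how far longer memory can overcome the two obstructions found in Ref.\ \cite{NakUed2026}, namely the absence of fair ZD strategies and the failure of TFT.
Table \ref{tbl:summary} lists the results.

\begin{table}[ht]
\centering
\caption{The optimal unfairness of memory-$m$ strategies for large $m$.}
\label{tbl:summary}
\begin{tabular}{|l|l|}
\hline
Regular $M$, equal equilibria & $0$\\
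\hline
Regular $M$, disjoint supports & $0$\\
\hline
All other regular $M$ & $\Theta(\varphi_*^m)$ or $\Theta(m^{-1/2}\varphi_*^m)$\\
\hline
Periodic prisoner's dilemma, unknown $\delta$ & between $1/(250m)$ and $O(m^{-1}\log m)$\\
\hline
\end{tabular}
\end{table}

Two questions remain open.
Theorem \ref{thm:main} does not cover games with several optimal mixed actions, where both players can choose how informative their actions are.
Also, we have not closed the logarithmic gap in Theorem \ref{thm:unknown}.
The logarithm comes from the length of the headers, and it might be removed by recovering most of the state from ordinary play.

\end{document}
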